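# Neural Network Field Theory in AdS Realizes All Conformal Correlators of a Scalar with Δ ≥ d/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous correlators of a single scalar operator arise as the BDHM boundary limit of an isometry-invariant random field on Euclidean $\mathrm{AdS}_{d+1}$. The bulk field is assumed to be centered, with finite moments and a locally integrable covariance asymptotic to a positive multiple of $e^{-\Delta\ell}$ at large distance $\ell$. Neither an action nor reflection positivity is imposed.

For $\Delta\ge d/2$, every symmetric, conformally covariant family with the standard one- and two-point functions occurs, exactly and for all numbers of points at once. We realize it by an infinite-width network whose covariance is the free massive propagator. For $\Delta>d/2$, the network can be chosen to have exactly the law of the free field on every region of a prescribed finite diameter.

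For $0<\Delta<d/2$, a family occurs if and only if it consists of the separated-point moments of a conformally invariant random distribution.

## 1 Introduction

A neural network with random parameters is a random function, and hence a candidate for a Euclidean field. Wide networks give Gaussian fields [2]. Neural network field theory (NN–FT) [3] builds on this fact to represent interactions [4, 5] and conformal correlators [6]. Every probability measure on tempered distributions has an abstract neural description [7].

A conformal field theory, however, is usually known only through its correlators at distinct points. For an operator of dimension $\Delta\ge d/2$ the two-point function is not locally integrable, and an underlying measure is not expected. The energy operator of the planar Ising model is a prominent example [8].

Holography offers another place to put the measure. In the AdS/CFT correspondence [9], the BDHM prescription [10] obtains a boundary operator by rescaling a bulk field near the boundary. Ageev, Ageeva and Bernakevich [1] represented the free massive scalar by Fourier–Bessel neurons. They recovered the boundary two-point function and, after a quartic deformation, the leading contact diagram. They also found a second architecture with the same leading boundary data and a different bulk covariance. Their work raises two questions. Can a neural ensemble in AdS produce a complete interacting boundary theory, with no expansion in a coupling? How strongly does that theory constrain the bulk?

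Several passages between bulk and boundary are known. Suitable boundary limits of AdS fields are conformal [11], and algebraic holography reverses this step for local algebras [12]. Euclidean functional integrals for the boundary theory were studied in [13, 14]. Bulk fields have been built from boundary operators at large $N$ [15], for vector models [16], and by a Poisson integral when $\Delta<d/2$ [17]. To our knowledge, these works neither produce a bulk probability measure for a general theory with $\Delta\ge d/2$ nor characterize the boundary theories that can occur.

Our first result is that, for $\Delta\ge d/2$, permutation symmetry and conformal covariance are the only constraints. Let $S_n$ be continuous correlators with these properties, with $S_1=0$ and $S_2=|x_1-x_2|^{-2\Delta}$. Theorem 1 gives an AdS-invariant neural field with

$$
\mathbb E\,\phi(X)\phi(Y)=G_\Delta(X,Y),\qquad
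\lim_{z_i\to0}A_\Delta^{-n/2}\;\mathbb E\prod_{i=1}^n z_i^{-\Delta}\phi(z_i,x_i)=S_n(x_1,\dots,x_n)
\tag{1.1}
$$

for every $n$ and distinct $x_i$. Here $G_\Delta$ is the free propagator and $A_\Delta$ its boundary normalization. No growth condition is needed, either in $n$ or near coincident points. The Breitenlohner–Freedman (BF) point $\Delta=d/2$ is included. Thus the correlators of any real scalar primary with $\Delta\ge d/2$, in any unitary conformal field theory, are boundary values of a probability measure in AdS.

Our second result goes far beyond the non-uniqueness found in [1]. If $\Delta>d/2$ and $R<\infty$, the field in (1.1) can be chosen to have *exactly* the free law on every open set of diameter at most $R$. Every boundary theory is therefore compatible with the same local bulk physics. The mechanism is a correlation between Gaussian output weights of distant neurons, controlled by a preceding layer.

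Our third result completes the classification. For $0<\Delta<d/2$, Theorem 2 shows that convergence at separated points already forces the rescaled bulk field to converge in every $L^p$. The limit is a conformally invariant random distribution, and every such distribution with finite moments occurs. Positivity of the bulk measure thus passes to the boundary below $d/2$, while it imposes nothing on the higher correlators at or above $d/2$.

These statements concern one scalar operator on a fixed AdS background. The networks have infinite width and take the boundary correlators as input. We do not claim a local action or global reflection positivity for them.

Section 2 sets up the boundary limit and constructs bulk kernels with prescribed boundary values. Section 3 realizes these kernels as cumulants of neural fields. Section 4 proves the two theorems, and Section 5 discusses their consequences. Two groups of estimates are proved in the appendices.

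## 2 Bulk fields in AdS and kernels with prescribed boundary values

### 2.1 Bulk fields and their BDHM limit

Let $d\ge1$ and let $H$ be Euclidean $\mathrm{AdS}_{d+1}$ of unit radius. We use Poincaré coordinates $X=(z,x)$, the volume element $dV=z^{-d-1}dz\,d^dx$, the $L^2(dV)$ pairing $(\cdot,\cdot)$, and the geodesic distance $\ell$. Put $o=(1,0)$ and $|X|=\ell(o,X)$. The group $\mathfrak G=SO_0(d+1,1)$ acts by $(gu)(X)=u(g^{-1}X)$. Its Haar measure is normalized so that $g\mapsto go$ carries $dg$ to $dV$.

A **bulk field of dimension $\Delta>0$** is a centered real random distribution $\phi$ on $H$ with three properties:

- Its law is $\mathfrak G$-invariant.
- The map $f\mapsto\phi(f)$ is continuous from $C_c^\infty(H)$ to $L^p$ for every $p<\infty$.
- Its covariance is a locally integrable function $c(\ell)$, and $e^{\Delta\ell}c(\ell)\to A>0$ as $\ell\to\infty$.

By Minlos' theorem, a continuous linear map from test functions to $L^2$ is realized by a random distribution. We use this without further mention.

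We work with the spectral regulator of [1] already removed. For $F\in C_c^\infty((0,\infty)\times\mathbb R^d)$, define

$$
\mathcal O_\epsilon(F)=A^{-1/2}\!\int F(z/\epsilon,x)\,z^{-\Delta}\phi(z,x)\,\frac{dz}{z}\,d^dx,
\qquad \bar F(x)=\int F(z,x)\frac{dz}{z}.
\tag{2.1}
$$

A **correlator family** is a sequence $S=(S_n)$ of real continuous functions of $n$ distinct points of $\mathbb R^d$, with $S_1=0$ and $S_2=|x_1-x_2|^{-2\Delta}$. It is the **BDHM limit** of $\phi$ if

$$
\lim_{\epsilon\to0}\mathbb E\prod_{i=1}^n\mathcal O_\epsilon(F_i)=\int S_n(x)\prod_{i=1}^n\bar F_i(x_i)\,d^dx_i
\tag{2.2}
$$

whenever the supports of the $F_i$ have disjoint projections to $\mathbb R^d$. It is **conformal** if each $S_n$ is symmetric and

$$
S_n(x_1,\dots,x_n)=\prod_i|g'(x_i)|^{\Delta}\,S_n(gx_1,\dots,gx_n),\qquad g\in\mathfrak G .
\tag{2.3}
$$

**A BDHM limit is conformal.** Fix compact supports with disjoint projections. The expectations in (2.2), for $0<\epsilon\le1$, form a pointwise bounded family of continuous multilinear forms on Fréchet spaces. By the Banach–Steinhaus theorem they are equicontinuous.

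Write an isometry as $g(z,x)=(z\,b(z,x),y(z,x))$. Away from its pole, $b$ and $y$ are smooth up to $z=0$, and $b(0,x)=|g'(x)|$. Replacing $\phi$ by $g\phi$ turns $\mathcal O_\epsilon(F)$ into $\mathcal O_\epsilon(F^g_\epsilon)$, where

$$
F^g_\epsilon(t,x)=b(\epsilon t,x)^{d-\Delta}F\big(t\,b(\epsilon t,x),\,y(\epsilon t,x)\big).
\tag{2.4}
$$

If $g(\infty)$ is outside the projection of $\operatorname{supp}F$, then $F^g_\epsilon\to F^g_0$ in $C_c^\infty$, and $\overline{F_0^g}=|g'|^{d-\Delta}\bar F\circ g$. Invariance and equicontinuity now give (2.3). Symmetry is immediate.

### 2.2 Boundary profiles of small action

From here to the end of Section 4.1 we assume $\nu=\Delta-d/2\ge0$. Let $P=-\nabla^2+\Delta(\Delta-d)$ and $G=G_\Delta=P^{-1}$. The kernel of $G$ is positive, and as $\ell\to\infty$,

$$
G(\ell)\sim A_\Delta e^{-\Delta\ell},\qquad \frac{G'(\ell)}{G(\ell)}\to-\Delta,\qquad A_\Delta=\frac{\Gamma(\Delta)}{2\pi^{d/2}\Gamma(\nu+1)} .
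$$

A *free field* $\phi_0$ is a centered Gaussian field with covariance $G$. It is the infinite-width, unregulated limit of the Fourier–Bessel network of [1]. Inequalities between covariances are meant as inequalities of quadratic forms.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. In polar coordinates $(r,\omega)$ around $o$, define for $h\in C^\infty(S^d)$ and $s\ge1$

$$
u_{h,s}(r,\omega)=e^{-\Delta r}\chi(r/s)\,h(\omega),\qquad J_{h,s}=Pu_{h,s}.
\tag{2.5}
$$

Throughout, $\delta=3\Delta/4$.

**Lemma 1.** *The following statements hold with constants independent of $s,s',g,g'$ and $f\in C_c^\infty(H)$.*

*(i) The variable $\phi_0(J_{h,s})$ is well defined, and $GJ_{h,s}=u_{h,s}$.*

*(ii) $\big|\mathbb E\,\phi_0(gJ_{h,s})\phi_0(g'J_{h',s'})\big|\le C(ss')^{-1/2}e^{-\delta\ell(go,g'o)}$.*

*(iii) If $\nu>0$, then $\int(f,gu_{h,s})^2dg\le Cs^2e^{-2\nu s}(f,Gf)$. If $\nu=0$, then $\int(f,gu_{h,s}-gu_{h,2s})^2dg\le Cs^2(f,Gf)$.*

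*(iv) As quadratic forms, $(\cosh\ell)^{-\Delta}\le CG$.*

The proof is in Appendix A. Parts (i) and (ii) are the basis of the construction. The covariance of the readout $\phi_0(J_{h,s})$ with $e^{\Delta r}\phi_0(r,\omega)$ equals $h(\omega)$ for all large $r$, although the variance of the readout tends to zero as $s\to\infty$.

### 2.3 Bulk kernels and their boundary values

Let $\bar H=H\cup S^d$. Let $\Omega_k\subset\bar H^k$ consist of the tuples in which no two entries are the same boundary point. Fix increasing compact sets $\Omega_k^j$ whose interiors cover $\Omega_k$.

For $k\ge3$, let $\mathcal E_k$ be the space of symmetric invariant functions $T$ on $H^k$ for which

$$
\hat T=e^{\Delta(|X_1|+\dots+|X_k|)}\,T
$$

extends continuously to $\Omega_k$. It is a Fréchet space with the seminorms $\|T\|_j=\sup_{\Omega_k^j}|\hat T|$. We write $\partial T$ for the restriction of $\hat T$ to tuples of distinct boundary points.

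The function $m_g(X)=e^{|X|-|g^{-1}X|}$ extends continuously to $\mathfrak G\times\bar H$. Functions of boundary tuples transform by

$$
(gB)(\omega)=\prod_i m_g(\omega_i)^\Delta\,B(g^{-1}\omega).
$$

Thus $\partial T$ belongs to the space $\mathcal B_k$ of continuous symmetric functions of distinct boundary points with $gB=B$ for all $g$. On this space, $\|B\|_j$ denotes the supremum over the boundary tuples in $\Omega_k^j$.

Since $ze^{|X|}\to1+|x|^2$ at the boundary, the connected parts $S_n^{\rm c}$ of a conformal family define elements

$$
B_n=A_\Delta^{n/2}\prod_i(1+|x_i|^2)^\Delta\,S_n^{\rm c}\in\mathcal B_n,\qquad n\ge3 .
\tag{2.6}
$$

Covariance supplies their values on tuples containing $\infty$. Our task is to construct a field with cumulants $\kappa_n\in\mathcal E_n$ satisfying $\partial\kappa_n=B_n$.

The cumulants will be sums of diagrams. Call a connected graph *admissible* if it satisfies these conditions:

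- It has $k\ge3$ external vertices, each of degree one.
- Each of its $m\ge1$ internal vertices has degree at least three and is adjacent to an external vertex.
- No edge joins a vertex to itself. Multiple edges are allowed.

Write $b(i)$ for the internal vertex adjacent to the external vertex $i$.

**Lemma 2.** *Fix an admissible graph. Suppose that the functions $e^{\Delta|X|}v_i(X)$ extend continuously to $\bar H$ with modulus at most one. Let $\Lambda$ be measurable, with $|\Lambda(g_1,\dots,g_m)|\le\prod e^{-\delta\ell(g_bo,g_{b'}o)}$, where the product runs over the internal edges. Put*

$$
I(X_1,\dots,X_k)=\int_{\mathfrak G^m}\Lambda(g)\prod_{i=1}^k(g_{b(i)}v_i)(X_i)\,dg .
$$

*Then $\hat I$ extends continuously to $\Omega_k$. For $L\ge0$, the region $\max_b|g_bo|\ge L$ contributes at most $Ce^{-\Delta L/8}$ to $|\hat I|$ on $\Omega_k^j$. The constant depends only on the graph, $j$, $d$ and $\Delta$.*

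The proof is in Appendix B.

Now let $n\ge3$, and let $\mathbf h=(h_1,\dots,h_n)$ be smooth functions on $S^d$ with disjoint supports. Lemma 2 with one internal vertex shows that

$$
T_{\mathbf h,s}(X_1,\dots,X_n)=\sum_{\pi\in\mathfrak S_n}\int dg\prod_{i=1}^n(gu_{h_i,s})(X_{\pi(i)})
\tag{2.7}
$$

is bounded in $\mathcal E_n$, uniformly in $s$. Its boundary value does not depend on $s$. These modulated contact diagrams approximate every boundary correlator.

**Lemma 3.** *Let $B\in\mathcal B_n$, $j\ge1$ and $\eta>0$. There are finitely many tuples $\mathbf h^\alpha$ such that $T_s=\sum_\alpha T_{\mathbf h^\alpha,s}$ satisfies*

$$
\|\partial T_s-B\|_j\le\eta,\qquad \limsup_{s\to\infty}\|T_s\|_i\le\|B\|_i+\eta\quad(i\le j).
$$

*Proof.* Let $\mathcal K$ be a compact, permutation-invariant set of tuples of distinct boundary points that contains the boundary tuples in $\Omega_n^j$. Choose a continuous function $\theta_0\ge0$, compactly supported on distinct tuples and positive on $\mathcal K$.

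For $n\ge3$ the action of $\mathfrak G$ on distinct tuples is proper. Hence $\bar\theta_0(\omega)=\int\theta_0(g^{-1}\omega)dg$ is finite, continuous and invariant. Rescale so that $\bar\theta_0\ge1$ on $\mathcal K$, and put $\theta=\theta_0/\max(1,\bar\theta_0)$. Then

$$
B=\int g(\theta B)\,dg\qquad\text{on }\mathcal K .
$$

Take a partition of unity subordinate to products of disjoint caps and apply the Stone–Weierstrass theorem. This approximates $\theta B/n!$ uniformly by finite sums $\sum_\alpha h_1^\alpha\otimes\dots\otimes h_n^\alpha$, in which the factors of each term have disjoint supports. By Lemma 2, $\int\prod_i m_g(\omega_i)^\Delta dg$ is bounded on $\mathcal K$. Averaging over $g$ and summing over permutations therefore gives the first inequality.

For $s\ge2$ we have $u_{h,s}=\chi(r/s)u_{h,1}$, and

$$
\big|\chi(|g^{-1}X|/s)-\chi(|X|/s)\big|\le C|go|/s .
$$

Together with the tail bound in Lemma 2, this shows that $\hat T_s-\hat T_1\prod_l\chi(|X_l|/s)\to0$ uniformly on $\Omega_n^i$. The subtracted function vanishes unless all $|X_l|\ge s$. Continuity of $\hat T_1$ and compactness give $\limsup_s\|T_s\|_i\le\|\partial T_1\|_i\le\|B\|_i+\eta$. ∎

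## 3 Two constructions of a neural field with a prescribed cumulant

We next construct a field of arbitrarily small covariance whose only appreciable higher cumulant is (2.7). The layers are group convolutions, as in [18], so AdS invariance is automatic. Interactions come from dependence between parameters, an idea developed in [4], but here no Gibbs weight is used. In this section $\mathbf h$ and an amplitude $a>0$ are fixed, and $s\to\infty$.

### 3.1 Correlated output weights above the BF bound

**Proposition 4.** *Let $\Delta>d/2$ and $n\ge3$. For all large $s$ there is a centered invariant field $\xi_s$ with covariance $(n-1)a^2G$ that is Gaussian on every open set of diameter at most $s$. For each $k\ge3$, its cumulant belongs to $\mathcal E_k$, and*

$$
\kappa_k(\xi_s)-1_{k=n}\,T_{\mathbf h,s}\longrightarrow0\quad\text{in }\mathcal E_k .
\tag{3.1}
$$

*Proof.* Abbreviate $u_j=u_{h_j,s}$ and $J_j=J_{h_j,s}$. Put $\tau=1/s$ and $\beta=(a\tau)^{2-n}$. The first layer consists of independent free fields $\phi_3,\dots,\phi_n$. From them we form

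$$
\rho(g)=\prod_{j=3}^n\sin\big(\tau\phi_j(gJ_j)\big)\in[-1,1].
$$

Let $W$ and $W'$ be independent white noises on $\mathfrak G$, independent of the first layer. Set

$$
\xi_s=a\sum_{j=3}^n\phi_j+\sqrt\beta\int_{\mathfrak G}\Big[gu_1\,dW+gu_2\big(\rho\,dW+\sqrt{1-\rho^2}\,dW'\big)\Big]+\zeta .
\tag{3.2}
$$

The neurons $gu_1$ and $gu_2$ thus have Gaussian output weights with correlation coefficient $\rho(g)$. The last term is an independent centered Gaussian field with covariance

$$
a^2G-\beta\int(gu_1\otimes gu_1+gu_2\otimes gu_2)\,dg .
$$

This form is nonnegative for large $s$ by Lemma 1(iii), because $\beta s^2e^{-2\nu s}\to0$.

**The local law.** Write $p_j(g)=(f,gu_j)$. Conditionally on the first layer, the sum of the last two terms of $\xi_s(f)$ is centered Gaussian with variance

$$
a^2(f,Gf)+2\beta\int\rho\,p_1p_2\,dg .
\tag{3.3}
$$

Since $\mathbb E\rho=0$, the covariance of $\xi_s$ is $(n-1)a^2G$.

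The supports of $u_1$ and $u_2$ lie beyond radius $s$, in directions separated by a fixed angle. Their distance is therefore at least $2s-C>s$. If $f$ is supported in a set of diameter at most $s$, then $p_1p_2$ vanishes identically. In that case (3.3) is deterministic, and $\xi_s(f)$ is Gaussian.

**The cumulants.** Integrate out the conditionally Gaussian terms and apply the Cameron–Martin shift to each $\phi_j$. Lemma 1(i) gives

$$
\mathbb Ee^{\xi_s(f)}=e^{(n-1)a^2(f,Gf)/2}\;\mathbb Ee^{V_f},\qquad
V_f=\beta\int p_1p_2\prod_{j=3}^n\sin\big(\tau\phi_j(gJ_j)+a\tau p_j\big)\,dg .
\tag{3.4}
$$

Here $p_1p_2$ is integrable and all $p_j$ are bounded. Hence $V_{tf}$ is smooth in $t$ and $O(t^2)$, with deterministic bounds on its derivatives. The term of order $k$ in $\log\mathbb Ee^{V_f}$ therefore involves only the cumulants of $V_f$ of order $m\le k/2$.

For centered jointly Gaussian variables $Y_b$, expansion of the sines into exponentials gives

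$$
\mathbb E\prod_b\sin\tau(Y_b+y_b)=\prod_be^{-\tau^2\mathbb EY_b^2/2}\,
\exp\Big(\sum_{b<b'}\mathbb E[Y_bY_{b'}]\,\partial_{y_b}\partial_{y_{b'}}\Big)\prod_b\sin\tau y_b .
$$

Apply this identity to each of the fields $\phi_j$, whose index we call the *color*. Expanding the exponential produces graphs, and passing to cumulants retains the connected ones. Thus $\kappa_k(\xi_s)$ is a sum of connected diagrams on $m\le k/2$ vertices $g_b$, with the following rules.

- Each vertex has the two external legs $g_bu_1$ and $g_bu_2$.
- It also has an odd number $q_j$ of lines of each color $j\ge3$. An external line carries $a\,g_bu_j$. An internal line joins two different vertices and carries the covariance in Lemma 1(ii).
- The vertex weight is $\pm\gamma\,a^{2-n}\tau^{\sum_j(q_j-1)}$, where $\gamma=\prod_je^{-\tau^2\mathbb E\phi_j(J_j)^2/2}\to1$.
- A bundle of $\mu$ parallel internal lines of one color carries the factor $1/\mu!$. The remaining combinatorial factors are bounded in terms of $k$.

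The vertex weights are bounded by $a^{2-n}$. By Lemma 1(ii), the absolute sum over nonempty sets of lines between two given vertices is at most

$$
\exp\big(Cs^{-1}e^{-\delta\ell}\big)-1\le C's^{-1}e^{-\delta\ell}.
$$

After this summation only finitely many graphs remain, and they are admissible. Lemma 2 shows that $\kappa_k(\xi_s)\in\mathcal E_k$ and that the terms with $m\ge2$ are $O(s^{-1})$ in every seminorm. The terms with $m=1$ and some $q_j\ge3$ are $O(\tau^2)$.

The one remaining term in $\log\mathbb Ee^{V_f}$ is $\gamma\int p_1\cdots p_n\,dg=\gamma\,T_{\mathbf h,s}(f,\dots,f)/n!$. This proves (3.1). ∎

### 3.2 Product neurons at the BF bound

At $\Delta=d/2$ the profiles $u_{h,s}$ are not square integrable, so (3.2) is unavailable. We use compactly supported output profiles instead, and keep the infinite tails in the readouts.

**Proposition 5.** *Let $\Delta=d/2$ and $n\ge4$. For all large $s$ there is a centered invariant field $\xi_s$ with covariance at most $(n+1)a^2G$ and with $\kappa_3(\xi_s)=0$. Its cumulants of order $k\ge3$ belong to $\mathcal E_k$ and satisfy (3.1).*

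*Proof.* Take independent free fields $\phi_1,\dots,\phi_n$. For $t\in\{s,2s,4s,\dots\}$, put

$$
w_{i,t}=u_{h_i,t}-u_{h_i,2t},\qquad
Q_{i,t}(g)=\prod_{j<i}\phi_j(gJ_{h_j,2t})\prod_{j>i}\phi_j(gJ_{h_j,t}),
$$

and define

$$
\xi_s=a\sum_{j=1}^n\phi_j+a^{1-n}\sum_t\sum_{i=1}^n\psi_{i,t},\qquad
\psi_{i,t}=\int Q_{i,t}(g)\,gw_{i,t}\,dg .
\tag{3.5}
$$

Since $n-1\ge3$, Lemma 1(ii) bounds the covariance of $Q_{i,t}$ by $Ct^{-3}e^{-3\delta\ell}$. This kernel is integrable, because $3\delta>d$. The Schur test and Lemma 1(iii) give

$$
\mathbb E\,\psi_{i,t}(f)^2\le Ct^{-3}\int(f,gw_{i,t})^2dg\le Ct^{-1}(f,Gf).
$$

The double sum in (3.5) therefore converges in $L^2$, with covariance at most $Cs^{-1}G$. It lies in the Wiener chaos of degree $n-1$. Hence it converges in every $L^p$ and is uncorrelated with the linear term [19]. This proves the covariance bound.

The third moment vanishes. A product of three $\psi$'s is odd in some $\phi_j$, since each $\psi$ omits only one of at least four colors. Two $\psi$'s and a linear field have odd total degree, as do three linear fields. One $\psi$ is orthogonal to every polynomial of degree two.

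By Wick's theorem, the cumulants are sums over connected diagrams whose vertices are the $\psi$'s. No vertex contracts with itself, because its readouts have different colors. The diagrams with $m\ge2$ vertices are admissible. Each of their vertices meets an internal line, and so receives a factor $t^{-1/2}$ from Lemma 1(ii). By Lemma 2, their sum over all scales converges in $\mathcal E_k$ and is $O(s^{-1})$.

A diagram with one vertex requires $k=n$, and the powers of $a$ then cancel. These diagrams telescope, because

$$
\sum_{i=1}^n\ \bigotimes_{j<i}u_{h_j,2t}\otimes w_{i,t}\otimes\bigotimes_{j>i}u_{h_j,t}
=\bigotimes_ju_{h_j,t}-\bigotimes_ju_{h_j,2t}.
$$

Their sum up to scale $t$ is $T_{\mathbf h,s}-T_{\mathbf h,2t}$. The last term tends to zero locally uniformly on $H^n$, by the tail bound in Lemma 2. So the one-vertex diagrams contribute exactly $T_{\mathbf h,s}$ to the bulk cumulant, and (3.1) follows. ∎

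**The three-point function.** At the BF bound one more field is needed. The space $\mathcal B_3$ has dimension at most one, since $\mathfrak G$ acts transitively on unordered triples of boundary points.

For every $b>0$ the kernel $(\cosh\ell)^{-b}$ is positive definite, a classical fact [20]. Indeed, in Klein coordinates it equals

$$
(1-|x|^2)^{b/2}(1-|y|^2)^{b/2}\sum_k\frac{(b)_k}{k!}(x\cdot y)^k .
$$

Let $\psi_0$ be centered Gaussian with covariance $(\cosh\ell)^{-\Delta/(2q)}$, and put

$$
\Xi_0=c\,{:}\psi_0^{2q}{:}\big/\sqrt{(2q)!}\,,\qquad c\in\mathbb R .
\tag{3.6}
$$

Its cumulants are finite sums of products $\prod_{i<j}(\cosh\ell_{ij})^{-\Delta\mu_{ij}/(2q)}$ with $\sum_{j\ne i}\mu_{ij}=2q$ for each $i$. They belong to $\mathcal E_k$, since $e^{-|X|-|Y|}\cosh\ell(X,Y)$ is continuous and positive on $\Omega_2$. In particular,

$$
\kappa_2(\Xi_0)=c^2(\cosh\ell)^{-\Delta},\qquad
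\kappa_3(\Xi_0)=c^3\binom{2q}{q}^{3/2}\prod_{i<j}(\cosh\ell_{ij})^{-\Delta/2}.
$$

Any $B_3\in\mathcal B_3$ equals $\partial\kappa_3(\Xi_0)$ for a suitable $c$, and this $c$ tends to zero as $q\to\infty$. By Lemma 1(iv), we can match $B_3$ with a covariance below any positive multiple of $G$.

## 4 Boundary theories of neural fields

### 4.1 Dimensions at or above $d/2$: all conformal correlators occur

**Theorem 1.** *Let $d\ge1$ and $\Delta\ge d/2$. A correlator family $S$ is the BDHM limit of a bulk field of dimension $\Delta$ if and only if it is conformal.*

*Given a conformal $S$, $0<\eta<1$ and $R<\infty$, the bulk field can be chosen as a sum of independent networks from Section 3 and a linear image of a free field $\phi_0$, with the following properties.*

*(i) Its covariance is exactly $G_\Delta$.*

*(ii) For every $n$, the function $A_\Delta^{-n/2}\,\mathbb E\prod_iz_i^{-\Delta}\phi(z_i,x_i)$ extends continuously to all tuples of distinct points of the closed half-space $z\ge0$. It equals $S_n$ when all $z_i=0$.*

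*(iii) For all test functions $f$, $\ \mathbb E\,(\phi(f)-\phi_0(f))^2\le2\eta\,\mathbb E\,\phi_0(f)^2$.*

*(iv) If $\Delta>d/2$, the restriction of $\phi$ to any open set of diameter at most $R$ has exactly the law of the free field.*

By (ii), the points may approach the boundary in any order, and all mixed bulk–boundary correlators exist.

*Proof.* Necessity was shown in Section 2.1. For sufficiency, let $B_n$ be given by (2.6). We add corrections that start successively closer to the boundary, in the manner of Borel's lemma on prescribed Taylor series.

If $\Delta>d/2$, put $n_0=3$ and $\Xi_0=0$. If $\Delta=d/2$, put $n_0=4$ and take $\Xi_0$ from (3.6), with $\partial\kappa_3(\Xi_0)=B_3$ and covariance at most $\eta G/2$.

We construct independent fields $\Xi_j$ for $j=n_0,n_0+1,\dots$. Before step $j$, the remaining errors are

$$
D_n^j=B_n-\sum_{l<j}\partial\kappa_n(\Xi_l)\in\mathcal B_n .
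$$

For each $n_0\le n\le j$, apply Lemma 3 to $D^j_n$ with tolerance $2^{-j-1}$. This produces finitely many tuples $\mathbf h$. For each tuple take an independent field from Proposition 4 or 5, and let $\Xi_j$ be their sum. Choose first a common small $a$, and then a common large $s\ge R$. Cumulants of independent fields add, so we can arrange

$$
\operatorname{Cov}\Xi_j\le2^{-j}\eta\,G,\qquad
\|\partial\kappa_n(\Xi_j)-D_n^j\|_j\le2^{-j},\qquad
\|\kappa_n(\Xi_j)\|_i\le\|D_n^j\|_i+2^{-j}
\tag{4.1}
$$

for all $n_0\le n\le j$ and $i\le j$.

The second inequality says $\|D_n^{j+1}\|_j\le2^{-j}$. The third then gives

$$
\|\kappa_n(\Xi_j)\|_i\le3\cdot2^{-j}\qquad\text{for }j>\max(i,n).
$$

Thus $\sum_j\kappa_n(\Xi_j)$ converges in $\mathcal E_n$ for each $n\ge n_0$, and its boundary value is $B_n$. At the BF bound the same holds for $n=3$, because only $\Xi_0$ contributes.

By the first inequality in (4.1), $\Xi(f)=\sum_j\Xi_j(f)$ converges in $L^2$, and $\operatorname{Cov}\Xi\le\eta G$. All moments of the partial sums are bounded, since their cumulants converge. The series therefore converges in every $L^p$, and $\kappa_n(\Xi)=\sum_j\kappa_n(\Xi_j)$.

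A bounded invariant operator on $L^2(H)$ is a function of $P$ [21]. Hence $\operatorname{Cov}\Xi=\mu(P)G$ with $0\le\mu\le\eta$. With an independent free field $\phi_0$, define

$$
\phi=\sqrt{1-\mu(P)}\;\phi_0+\Xi .
\tag{4.2}
$$

This field is invariant and has covariance $G$. Its higher cumulants are those of $\Xi$ and are continuous functions, so it is a bulk field. Property (iii) follows from $(1-\sqrt{1-\mu})^2+\mu\le2\eta$.

The moments of $\phi$ are sums of products of $G$ and the $\kappa_k(\Xi)$. Since $\partial\kappa_k(\Xi)=B_k$, equation (2.6) gives (ii), and (ii) implies (2.2).

Finally, if $\Delta>d/2$, every summand is Gaussian on sets of diameter at most $R$. So is their independent sum, which proves (iv). ∎

The variables $\mathcal O_\epsilon(F)$ themselves have no $L^2$ limit here. For $F\ge0$, $F\ne0$, their variance diverges by Fatou's lemma, because $G>0$ and $|x|^{-2\Delta}$ is not locally integrable.

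### 4.2 Dimensions below $d/2$: the boundary operator is a random distribution

Consider test functions on $S^d=\mathbb R^d\cup\{\infty\}$ that transform by $f\mapsto|g'|^{d-\Delta}f\circ g$ and are smooth in every chart. A **conformal random distribution of dimension $\Delta$** is a random continuous linear functional $\mathcal O$ on this space, with invariant law, such that $f\mapsto\mathcal O(f)$ is continuous into every $L^p$, $p<\infty$.

**Theorem 2.** *Let $0<\Delta<d/2$. A correlator family $S$ is the BDHM limit of a bulk field of dimension $\Delta$ if and only if it gives the moments, on disjointly supported test functions, of a conformal random distribution of dimension $\Delta$. For every bulk field with limit $S$, there is such a distribution $\mathcal O$ with $\mathcal O_\epsilon(F)\to\mathcal O(\bar F)$ in every $L^p$, $p<\infty$.*

The uniform integrability needed for this conclusion is derived below. An analogous condition at fixed regulator is assumed in [1].

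*Proof.* Suppose first that $\phi$ has BDHM limit $S$.

**Convergence in mean square.** The expectation $\mathbb E\,\mathcal O_\epsilon(F)\mathcal O_{\epsilon'}(F')$ is an integral of the kernel $A^{-1}(zz')^{-\Delta}c(\ell)$. Choose $\ell_0$ so that $|c(\ell)|\le2Ae^{-\Delta\ell}$ for $\ell\ge\ell_0$.

In the region $\ell\ge\ell_0$ the kernel is bounded by $C|x-x'|^{-2\Delta}$, since $e^\ell\ge|x-x'|^2/(2zz')$. This bound is locally integrable. The region $\ell\le\ell_0$ contributes $O(\epsilon^{d-2\Delta})$, by local integrability of $c$. Dominated convergence gives

$$
\lim_{\epsilon,\epsilon'\to0}\mathbb E\,\mathcal O_\epsilon(F)\mathcal O_{\epsilon'}(F')=\iint\frac{\bar F(x)\bar F'(x')}{|x-x'|^{2\Delta}}\,d^dx\,d^dx' .
\tag{4.3}
$$

So $\mathcal O_\epsilon(F)$ has an $L^2$ limit $\mathcal O(\bar F)$ that depends only on $\bar F$. The same estimate gives $\|\mathcal O_\epsilon(F)\|_{L^2}\le C\sup|F|$ for $\epsilon\le1$ and a fixed compact support.

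**Higher moments.** We use induction on scales, separating products of distant pieces from diagonal terms. This is modeled on the broad–narrow decomposition of Bourgain and Guth [22].

Choose $0\le\theta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Fix a compact interval $I\subset(0,\infty)$ and positive numbers $b_k$ with $b_k\ge2^k\|\theta\|_{C^k}b_{k-1}$. Let $\mathcal F$ be the bounded set of functions supported in $I\times[-1,1]^d$ with $\|F\|_{C^k}\le b_k$ for all $k$. Every test function is a finite sum of translates of elements of such a set. For even $n$, put

$$
M(\epsilon)=\sup_{F\in\mathcal F}\|\mathcal O_\epsilon(F)\|_{L^n}.
$$

This quantity is bounded on compact subsets of $(0,\infty)$.

For an integer $K\ge2$, split $\mathcal O_\epsilon(F)$ into the pieces $Y_\sigma=\mathcal O_\epsilon\big(\theta(Kx-\sigma)F\big)$, with $\sigma\in\mathbb Z^d$. At most $(3K)^d$ of them are nonzero. By the choice of $b_k$, the function $\theta(x)F(z,(x+\sigma)/K)$ lies in $2\mathcal F$. Invariance under translations and dilations therefore gives

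$$
\|Y_\sigma\|_{L^n}\le2K^{\Delta-d}M(K\epsilon).
$$

For $Q=(\sum_\sigma Y_\sigma^2)^{1/2}$, the triangle inequality in $L^{n/2}$ yields

$$
\|Q\|_{L^n}\le C K^{\Delta-d/2}M(K\epsilon).
\tag{4.4}
$$

Now restrict $\sigma$ to one class modulo $2\mathbb Z^d$, so that the pieces have disjoint supports. Let $Z=\sum Y_\sigma$. Let $E$ be the sum of $Y_{\sigma_1}\cdots Y_{\sigma_n}$ over ordered tuples of distinct indices. By Newton's identities, $Z^n-E$ is a polynomial in the power sums $\sum Y_\sigma^k$, and each of its monomials contains a factor with $k\ge2$. Such a factor is bounded by $Q^k$. Young's inequality then gives

$$
Z^n\le2E+C_nQ^n .
\tag{4.5}
$$

The expectation of $E$ involves only separated supports. For fixed $K$, the equicontinuity established in Section 2.1 bounds it uniformly in $F\in\mathcal F$ and $\epsilon\le1$. Summing over the $2^d$ classes, we obtain

$$
M(\epsilon)\le C_K+C_{n,d}\,K^{\Delta-d/2}M(K\epsilon),\qquad\epsilon\le1/K .
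\tag{4.6}
$$

Since $\Delta<d/2$, we can fix $K$ so that the last coefficient is at most $1/2$. Iteration from the interval $[1/K,1]$ shows that $M$ is bounded on $(0,1]$.

Hence $\mathcal O_\epsilon(F)$ converges in every $L^p$. The limit is continuous into $L^p$ by Banach–Steinhaus, and its separated moments are $S$.

**Conformal invariance.** Write $\mathcal O[\phi]$ for the limit constructed from $\phi$. Equation (2.4) and the uniform $L^2$ bound give

$$
\mathcal O[g\phi](f)=\mathcal O[\phi]\big(|g'|^{d-\Delta}f\circ g\big)\qquad\text{if }g(\infty)\notin\operatorname{supp}f .
$$

The functionals $\mathcal O[g\phi]$ are thus the expressions, in different charts, of a single functional on the sphere. It depends equivariantly on $\phi$, so its law is invariant.

**The converse.** Given $\mathcal O$, we use the Poisson integral familiar from [13, 14, 17]:

$$
\phi(z,x)=\mathcal O(k_{z,x}),\qquad
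k_{z,x}(y)=c_0\Big(\frac{z}{z^2+|x-y|^2}\Big)^{d-\Delta},\qquad
c_0^{-1}=\int\frac{d^dy}{(1+|y|^2)^{d-\Delta}} .
$$

The kernel is equivariant, so $\phi$ is a smooth, centered, invariant field with all moments.

The functions $z^{-\Delta}k_{z,x}$ form an approximate identity. Their average against $F(z/\epsilon,x)\,d^dx\,dz/z$ converges to $\bar F$ with all derivatives. In the chart at infinity, this average and its derivatives are $O(\epsilon^{d-2\Delta})$. Thus (2.2) holds if we put $A=1$ in (2.1).

It remains to check the covariance. It is a smooth radial solution of $\nabla^2c=\Delta(\Delta-d)c$, and hence a multiple of

$$
\int_{S^d}(\cosh\ell-\omega_1\sinh\ell)^{-\Delta}d\omega .
$$

For $2\Delta<d$ it follows that $e^{\Delta\ell}c(\ell)$ has a finite limit. Comparison with $S_2$ at separated points shows that this limit is one. ∎

**The condition is a real restriction.** All moments of $\mathcal O$ are determined by $S$:

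$$
\mathbb E\,\mathcal O(f)^n=\lim_{K\to\infty}\sum_{\sigma_1,\dots,\sigma_n}^{\rm sep}\int S_n(x)\prod_i\theta(Kx_i-\sigma_i)f(x_i)\,d^dx_i .
\tag{4.7}
$$

Here $f\in C_c^\infty(\mathbb R^d)$, and the sum runs over tuples with $|\sigma_i-\sigma_j|_\infty\ge2$ for $i\ne j$.

To see this, put $Y_\sigma=\mathcal O(\theta(Kx-\sigma)f)$ and remove the separation constraints by inclusion–exclusion over graphs on $\{1,\dots,n\}$. The empty graph gives $\mathcal O(f)^n$. Every other term factors over connected components. A component of size one gives $\mathcal O(f)$, and a component of size $k\ge2$ is bounded by $CQ^k$. By the scaling used in (4.4), $\|Q\|_{L^n}=O(K^{\Delta-d/2})$. Hölder's inequality proves (4.7).

For example, (4.7) excludes every family with $S_4=0$, since $\mathcal O(f)$ has positive variance for $f\ne0$. For $\Delta\ge d/2$, every conformal family with $S_4=0$ is realized by Theorem 1.

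## 5 Discussion and conclusions

Theorems 1 and 2 classify the continuous scalar boundary correlators of bulk fields for every $d\ge1$ and $\Delta>0$. For $\Delta\ge d/2$, they show that a neural ensemble can carry an entire interacting boundary theory. A concrete example at the BF bound is the Ising energy operator, with $d=2$, $\Delta=1$ and

$$
S_{2n}=\big|\operatorname{Pf}\,[(x_i-x_j)^{-1}]\big|^2,\qquad S_{2n+1}=0,\qquad x_i\in\mathbb C .
$$

These correlators are the boundary values of a probability measure on fields in $\mathrm{AdS}_3$. Theorem 1 also applies to any real component of the dimension-two scalars of $\mathcal N=4$ Yang–Mills theory, granted the existence of its correlators.

The structure of a sum of independent units imposes no further restriction. Given $N$, apply Theorem 1 to the family with connected parts $N^{n/2-1}S_n^{\rm c}$, and take $N$ independent copies $\phi_i$. Then $N^{-1/2}\sum_i\phi_i$ has covariance $G_\Delta$ and boundary limit $S$. Each unit in this sum is itself an infinite network.

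The same generality limits what a holographic match can establish. For $\Delta>d/2$, one may require exact AdS symmetry, the exact propagator, and the exact free law on all regions of any fixed size. These requirements together still permit every conformal family, whether or not it is unitary. Any derivation of boundary unitarity from a bulk ensemble must therefore use further information, such as global reflection positivity or a specified action.

Several questions remain open. We have not proved exact local freeness at $\Delta=d/2$, and our construction gives no rate for the boundary limit. Spinning operators and several operators of unequal dimension would need a replacement for Lemma 2. The main problem left is to identify the boundary theories that admit a reflection-positive bulk field.

## A Estimates for the boundary profiles

We use the Gromov product $(X|Y)=\frac12\big(|X|+|Y|-\ell(X,Y)\big)\le\min(|X|,|Y|)$. If $\vartheta$ is the angle between $X$ and $Y$ at $o$, the hyperbolic law of cosines gives

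$$
e^{-(X|Y)}\asymp e^{-\min(|X|,|Y|)}+\vartheta .
\tag{A.1}
$$

For $Y=(r,\omega)$, the set of directions with $(Y|Z)\ge t$ therefore has measure at most $Ce^{-dt}$. Hence, for $p>0$,

$$
\int_{S^d}e^{p(Y|Z)}d\omega\le C\Big(1+\int_0^{\min(r,|Z|)}e^{(p-d)t}dt\Big).
\tag{A.2}
$$

**Proof of Lemma 1(i) and (ii).** From $\nabla^2=\partial_r^2+d\coth r\,\partial_r+\sinh^{-2}r\,\nabla^2_{S^d}$ we obtain

$$
J_{h,s}=e^{-\Delta r}\Big[\frac{2\nu}{s}\chi'(r/s)-\frac1{s^2}\chi''(r/s)\Big]h(\omega)+O\big(e^{-(\Delta+2)r}\big)1_{r\ge s}.
$$

Thus $|J_{h,s}|\le Ce^{-\Delta r}\lambda_s(r)$, where

$$
\lambda_s(r)=(\nu s^{-1}+s^{-2})\,1_{s\le r\le2s}+e^{-2r}1_{r\ge s}.
$$

Apply (A.2) with $p=2\Delta$ to get

$$
\int|J_{h,s}(Y)|e^{-\Delta\ell(Y,Z)}dV_Y\le Ce^{-\Delta|Z|}\int_0^\infty\lambda_s(r)\,e^{-2\nu r}\Big(1+\int_0^{\min(r,|Z|)}e^{2\nu t}dt\Big)dr .
$$

If $\nu=0$, the factor multiplying $\lambda_s$ is at most $1+|Z|$, and $\int\lambda_s\le C/s$. If $\nu>0$, that factor is at most $Ce^{-2\nu(r-|Z|)_+}$, and $\lambda_s\le C/s$. In both cases,

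$$
\int|J_{h,s}(Y)|\,e^{-\Delta\ell(Y,Z)}dV_Y\le Cs^{-1}(1+|Z|)e^{-\Delta|Z|}.
\tag{A.3}
$$

Since $G$ is locally integrable and $J_{h,s}=O(e^{-(\Delta+2)r})$ at infinity, it follows that $(|J_{h,s}|,G|J_{h,s}|)<\infty$. So $\phi_0(J_{h,s})$ is well defined.

Apply Green's formula to $u=u_{h,s}$ and $G(X,\cdot)$ on the ball of radius $L$. Both are $O(e^{-\Delta L})$ on its boundary, where $\partial_ru=-\Delta u$ and $\partial_rG=(-\Delta+o(1))G$. The boundary term is therefore $o(e^{-2\nu L})$. This proves (i).

The covariance in (ii) equals $(gJ_{h,s},g'u_{h',s'})$. By (A.3) it is bounded by $Cs^{-1}e^{-\delta\ell(go,g'o)}$. By symmetry the same bound holds with $s'$. Their geometric mean is (ii).

**Proof of Lemma 1(iii) and (iv).** We use two standard facts [21]. A bounded invariant operator on $L^2(H)$ is a function of $P$. The positive spherical function $\Phi_0$ at the bottom of the spectrum satisfies $\Phi_0(r)\le C(1+r)e^{-dr/2}$.

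Convolution with a nonnegative radial function $U$ has $\Phi_0$ as an eigenfunction, with eigenvalue $\int U\Phi_0\,dV$. By the Schur test, this eigenvalue bounds its norm on $L^2(H)$. Hence the operator $(L_vf)(g)=(f,gv)$, from $L^2(H)$ to $L^2(\mathfrak G)$, has norm at most $C\|v\|_*$, where

$$
\|v\|_*=\int_0^\infty(1+r)e^{dr/2}\sup_\omega|v(r,\omega)|\,dr .
$$

Now $L_v^*L_v=\mu(P)$ for some $\mu\ge0$, and $L_vP=L_{Pv}$ on test functions. Therefore $\|P\mu(P)\|\le C\|v\|_*\|Pv\|_*$, which means

$$
\int(f,gv)^2dg\le C\|v\|_*\|Pv\|_*\,(f,Gf).
\tag{A.4}
$$

For $\nu>0$ and $v=u_{h,s}$, both norms are $O(se^{-\nu s})$. For $\nu=0$, the function $v=u_{h,s}-u_{h,2s}$ is supported in $s\le r\le4s$, with $\|v\|_*=O(s^2)$ and $\|Pv\|_*=O(1)$. This proves (iii).

Finally, $P(\cosh r)^{-\Delta}=\Delta(\Delta+1)(\cosh r)^{-\Delta-2}$. The right side has finite $\|\cdot\|_*$ norm, so convolution with it is a bounded function $\mu(P)$. The Green's formula argument used for (i) shows that $(\cosh\ell)^{-\Delta}$ is the kernel of $G\mu(P)$. This proves (iv). ∎

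## B Convergence of the bulk diagrams

We prove Lemma 2. Put $Y_b=g_bo$. Give each external edge the weight $w_e=\Delta$ and each internal edge the weight $w_e=\delta$. The integrand of $\hat I$ is bounded by

$$
\mathcal I=\exp\Big(\Delta\sum_i|X_i|-\sum_ew_e\ell_e\Big),
$$

where $\ell_e$ is the distance between the endpoints of $e$. By (A.1), the products $(X_i|X_{i'})$ with $i\neq i'$ are bounded for bulk tuples in any compact subset of $\Omega_k$. We work on a compact neighborhood of $\Omega_k^j$.

**Cuts.** At least three edges leave any nonempty set of internal vertices. For one vertex this is the degree condition. For three or more vertices, count their external edges. Two vertices have two external edges, and if no other edge left them, connectedness would force $k=2$.

**Reduction to a tree.** We use Gromov's tree approximation [23, Chapter 2, Theorem 12]. A finite subset of $H$ containing $o$ can be mapped to a metric tree rooted at $o$ so that distances to $o$ are preserved. Other distances do not increase, and they decrease by at most a constant depending on the number of points.

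Apply this to $o$, the $X_i$ and the $Y_b$. For a point $p$ of the tree, let $U(p)$ be the set of graph vertices separated from the root by $p$. Let $w(p)$ be the total weight of the edges leaving $U(p)$, and let $N(p)$ be the number of external vertices in $U(p)$. Integrating with respect to length on the tree, we have

$$
\mathcal I\le\exp\Big(-\int\big[w(p)-\Delta N(p)\big]dp\Big).
$$

The points with $N(p)\ge2$ have bounded total length, so they contribute a bounded factor. At the remaining points with $U(p)\neq\emptyset$ there are three cases.

- If $U(p)$ is a single external vertex, the bracket is zero.
- If $U(p)$ consists of internal vertices and one external vertex, the bracket is at least $2\delta-\Delta=\Delta/2$.
- If $U(p)$ consists of internal vertices only, the bracket is at least $3\delta\ge d+\Delta/4$.

The subtree spanned by the root and the $Y_b$ has length at least $\max_b|Y_b|$. Let $L_0$ be the length of its part outside the segments $[o,X_i]$. Then

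$$
\mathcal I\le C\exp\Big(-\frac\Delta4\max_b|Y_b|-dL_0\Big).
$$

Attach the $Y_b$ to these segments one at a time. The point $Y_b$ adds the length $|Y_b|-\max_Z(Y_b|Z)+O(1)$, where $Z$ runs over the $X_i$ and $Y_1,\dots,Y_{b-1}$. Consequently,

$$
\mathcal I\le Ce^{-\frac\Delta4\max_b|Y_b|}\prod_{b=1}^m\sum_Ze^{-d|Y_b|+d(Y_b|Z)} .
\tag{B.1}
$$

**Integration.** By (A.2) with $p=d$, uniformly in $Z$,

$$
\int_{|Y|\le L+1}e^{-d|Y|+d(Y|Z)}dV_Y\le C(1+L)^2 .
$$

Integrate (B.1) in the order $Y_m,\dots,Y_1$. The region $L\le\max_b|Y_b|\le L+1$ contributes at most $C(1+L)^{2m}e^{-\Delta L/4}$. Summing over these regions gives the tail bound.

Each normalized external factor equals $m_g(X)^\Delta\,e^{\Delta|g^{-1}X|}v_i(g^{-1}X)$, which is jointly continuous on $\mathfrak G\times\bar H$. The integral over $\max_b|g_bo|\le L$ is therefore continuous on $\bar H^k$. By the tail bound, these integrals converge locally uniformly on $\Omega_k$ as $L\to\infty$. ∎
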